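# Stabilizing Min-Norm Control of Linear Systems with Operational Constraints Using One Additional State

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper presents a closed-form control augmentation that enforces output box constraints on a linear time-invariant system and preserves the global stability of a given linear state feedback. The system has as many limited outputs as inputs, a vector relative degree, and an equilibrium strictly inside the limits. For minimum-phase systems, the min-norm augmentation of Menner and Lavretsky guarantees forward invariance and boundedness, but not convergence. Here, one first-order lag and at most $2n$ scalar limiters are added to that law, where $n$ is the system order. The resulting continuous piecewise-linear controller is globally exponentially stabilizing for every stabilizing baseline gain and every barrier tuning. It keeps the same invariant set and reproduces the min-norm law exactly until a prescribed intervention budget is spent. An extension gives asymptotic stability on the whole invariant set whenever no invariant zero has positive real part, and this condition is necessary. The additional state cannot be removed in general. For every controllable minimum-phase single-input system of relative degree one and order at least four, some stabilizing baseline gain has the following property: under any tuning, no locally Lipschitz static law that enforces the barrier inequalities, and acts only when they require it, stabilizes the whole invariant set.

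## Nomenclature

| Symbol | Meaning |
|---|---|
| $x,\ u,\ d$ | State, control input, and disturbance |
| $y,\ y^{\min},\ y^{\max}$ | Limited output and its limits |
| $K$ | Baseline feedback gain |
| $H_x,\ H_\pi$ | State and control sensitivity matrices |
| $Y,\ \mathcal Y$ | Modified output and its admissible box |
| $\pi$ | Min-norm augmentation |
| $\mathcal S$ | Set of admissible initial states |
| $K_k,\ P_k$ | Intermediate gains and their Lyapunov matrices |
| $\tau,\ E$ | Additional state and intervention budget |
| $\mathrm{sat}(w;\ell)$ | Component-wise clipping of $w$ to $[-\ell,\ell]$ |
| $(s)_+,\ \Vert\cdot\Vert$ | $\max(s,0)$, and the Euclidean or induced norm |

## I. Introduction

Linear control designs are trusted because their stability can be established before they are deployed. An augmentation that protects operational limits should retain this guarantee and be simple enough to implement without online optimization.

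The min-norm augmentation of Menner and Lavretsky [1] meets the second requirement. Their main theorem [1, Theorem 2] establishes forward invariance, and a Hurwitz condition called CBF-ability adds boundedness. For exponential stability, they appeal to dwell-time conditions on the switching between constraints. Section III.E shows that CBF-ability does not imply convergence, however the barrier is tuned and however far apart the limits are. This paper derives an augmentation for which it does.

### A. Related Work

The law in [1] is a Control Barrier Function (CBF) filter [2] with constraints of higher relative degree [3,4]. Recent stability results for such filters restrict either the baseline or the system order.

Mestres, Mousavi, and Ames [5] prove global exponential stability for one affine constraint when the two closed-loop modes share a quadratic Lyapunov function. In [6], they give sufficient matrix inequalities for several constraints. Lawan, Carrasco, and Su [7] characterize the quadratic certificate by positive realness when the relative degree is full. Linear gains that never activate the filter are constructed in [7,8], but these replace the baseline. Kiss et al. [9] settle the planar case with one constraint and report a numerical limit cycle in dimension three with two Hurwitz modes. When no baseline has to be preserved, the role of invariant zeros in constrained stabilization is known from Saberi, Han, and Stoorvogel [10].

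The min-norm loop can be written as a linear system with input saturation, so anti-windup theory is also relevant. The general linear constructions for stable plants [11,12] use a compensator of order $n$, and switching between a local and a global controller [13] uses hybrid logic. The present design uses one continuous state.

Several ideas are taken from earlier work. Scheduling over a family of stabilizing gains appears in [14,15], and stability-preserving interpolation in [16]. Deferring the activation of anti-windup was proposed in [17]. Moving poles one triangular block at a time is the principle of [18].

### B. Contribution

Under Assumptions 1–3 below, this paper proves the following.

1. For CBF-able systems, boundedness is strengthened to global exponential stability and input-to-state stability, for every stabilizing baseline gain and every tuning (Theorem 1). No common Lyapunov function or dwell time is required. The budget can be chosen so that all undisturbed min-norm trajectories from a given compact subset of that law's region of attraction remain unchanged.
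2. For a general Lipschitz filter that is inactive near the origin, one locally linear command that stabilizes the invariant set suffices to accommodate every stabilizing baseline gain (Theorem 2).
3. For asymptotic stability, CBF-ability is relaxed to the absence of zeros in the open right half-plane. Neither this condition nor CBF-ability for exponential stability can be weakened (Theorem 3).
4. Among locally Lipschitz controllers that enforce the same barrier inequalities, one state is in general the least memory with which Theorem 1 can hold (Theorem 4).

The design rests on two facts. Any two stabilizing gains are joined by at most $2n$ rank-one steps, each with a common quadratic Lyapunov function. Moving along these steps at a rate proportional to the augmentation compensates for the destabilizing effect of the augmentation itself.

## II. Problem Formulation

Consider the system

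$$\dot x=Ax+Bu+d,\qquad y=C_{\lim}x,\tag{1}$$

with $x\in\mathbb R^n$ and $u,y\in\mathbb R^m$, subject to the operational constraints

$$y^{\min}\le y(t)\le y^{\max}.\tag{2}$$

The disturbance $d$ is measurable and locally bounded, and it is zero unless stated otherwise. The baseline controller is $u_{\rm bl}=-Kx$. The $i$th row of $C_{\lim}$ is denoted by $C_i$.

**Assumption 1.** $A-BK$ is Hurwitz.

**Assumption 2.** The output has vector relative degree $(r_1,\dots,r_m)$. That is, $C_iA^kB=0$ for $k<r_i-1$, and $H_\pi$ in (3) is nonsingular.

**Assumption 3.** The limits are finite and $y^{\min}<0<y^{\max}$ component-wise.

A *tuning* is a choice of real numbers $\lambda_{ij}<0$. Following [1], let $\phi_i(s)=\prod_{j=1}^{r_i}(s-\lambda_{ij})$ and

$$(H_x)_i=C_i\phi_i(A),\qquad (H_\pi)_i=C_iA^{r_i-1}B,\qquad \alpha_\pi=\mathrm{diag}(\phi_i(0)).\tag{3}$$

The modified output $Y=H_xx+H_\pi u$ satisfies $Y_i=\phi_i(\tfrac{d}{dt})y_i$. The *modified constraints* are

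$$Y\in\mathcal Y=\{Y:\ \alpha_\pi y^{\min}\le Y\le\alpha_\pi y^{\max}\}.\tag{4}$$

For a command $v$, the min-norm augmentation of [1, Theorem 1] can be written as

$$\pi(x,v)=H_\pi^{-1}\big(\mathrm{clip}_{\mathcal Y}(H_xx+H_\pi v)-H_xx-H_\pi v\big),\tag{5}$$

where $\mathrm{clip}_{\mathcal Y}$ is the component-wise projection onto $\mathcal Y$. The input $u=v+\pi(x,v)$ satisfies (4) for every $v$. The *min-norm law* is the choice $v=-Kx$. In terms of $Y$, the dynamics are

$$\dot x=A_{\rm CBF}x+BH_\pi^{-1}Y+d,\qquad A_{\rm CBF}=A-BH_\pi^{-1}H_x.\tag{6}$$

**Definition 1 (CBF-ability [1]).** System (1) is CBF-able if $A_{\rm CBF}$ is Hurwitz for some tuning.

**Definition 2 (Budget).** Let $x^\circ$ be the trajectory of the min-norm law. A controller *reproduces the min-norm law up to budget* $E$ if, for every $x(0)$ and $d$, it generates the same state and input on each interval $[0,T]$ with

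$$\int_0^T\|\pi(x^\circ,-Kx^\circ)\|_1\,dt\le E .$$

Such a controller leaves the baseline untouched until the min-norm law first intervenes.

## III. Generic Augmentation Design: State Feedback Control

The design keeps (5) and changes only the command $v$. The gain $H_\pi^{-1}H_x$ gives $Y=0$, so it never activates (5), and it is stabilizing for a CBF-able system. As intervention accumulates, the command is moved from $K$ toward this gain. The straight segment between the two gains may contain destabilizing gains, so a suitable path is constructed first. Proofs are in the appendices.

### A. Derivation of the Gain Sequence

**Lemma 1.** *Let all eigenvalues of $A-BK$ and $A-BK'$ have real part less than $-\gamma_1<0$. Then there are $1\le N\le2n$, vectors $g_k\in\mathbb R^m$, unit vectors $f_k\in\mathbb R^n$, and matrices $P_k\succ0$ such that the gains $K_0=K$ and $K_k=K_{k-1}+g_kf_k^T$ satisfy $K_N=K'$ and*

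$$(A-BK_j)^TP_k+P_k(A-BK_j)\preceq-2\gamma_1P_k,\qquad j\in\{k-1,k\},\quad k=1,\dots,N.\tag{8}$$

The proof is constructive, and the bound $2n$ does not depend on conditioning. Throughout, the matrices are scaled so that $I\preceq P_k\preceq p^2I$ for some $p\ge1$.

### B. Derivation of the Analytical Control Law

For a constant $R>0$, define the scheduled command

$$v(x,\tau)=-Kx-\sum_{k=1}^Ng_k\,\mathrm{sat}\big(f_k^Tx;\ell_k(\tau)\big),\qquad \ell_k(\tau)=R\,(\tau-2k+1)_+ .\tag{9}$$

It equals the baseline for $\tau\le1$. As $\tau$ increases, the limiters open one after another. The proposed controller is

$$u=v+\pi(x,v),\qquad \dot\tau=-\epsilon\tau+\frac{\|\pi(x,v)\|_1}{E},\qquad v=v(x,\tau).\tag{10}$$

Thus $\tau$ is a low-pass filtered measure of augmentation activity. The closed loop is continuous and piecewise linear in $(x,\tau)$. Its solutions are therefore unique and global, and $\tau\ge0$ is preserved.

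For a CBF-able system, choose $0<\gamma<\gamma_1$ such that $A-BK+\gamma_1I$ and $A_{\rm CBF}+\gamma_1I$ are Hurwitz. Apply Lemma 1 with $K'=H_\pi^{-1}H_x$. Let $b_0$ be the distance from the origin to the boundary of $\mathcal Y$, and let $\beta=\max_{Y\in\mathcal Y}\|BH_\pi^{-1}Y\|$. For any budget $E>0$, set

$$R=\frac{2p\beta}{\gamma},\qquad \rho=\frac{b_0}{1+\|H_x-H_\pi K\|+\sum_k\|H_\pi g_k\|},\tag{11}$$

$$\kappa=\frac{p^2}{2}+\frac{p\|B\|E}{\rho},\qquad 0<\epsilon\le\frac{\gamma_1-\gamma}{4N\kappa}.\tag{12}$$

### C. Constraint Satisfaction and Forward Invariance

Let $\xi_{ik}(x)=C_i\prod_{j=1}^k(I-A/\lambda_{ij})\,x$, so that $\xi_{i0}=y_i$. The admissible initial states are

$$\mathcal S=\{x:\ y_i^{\min}\le\xi_{ik}(x)\le y_i^{\max},\ \ 1\le i\le m,\ 0\le k<r_i\}.\tag{7}$$

For relative degree one, $\mathcal S$ is exactly the set defined by (2). In general, it contains the subspace $\mathcal Z=\{x: C_iA^kx=0,\ 1\le i\le m,\ 0\le k<r_i\}$. The next lemma collects standard facts [1,3,4], with the initial conditions made explicit.

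**Lemma 2.** *Let Assumptions 2 and 3 hold.*

1. *If $x(0)\in\mathcal S$ and (4) holds for all $t\ge0$, then $x(t)\in\mathcal S$ for all $t\ge0$.*
2. *$\mathcal Z$ is invariant under $A_{\rm CBF}$, and the restriction to $\mathcal Z$ does not depend on the tuning. The eigenvalues induced on $\mathbb R^n/\mathcal Z$ are among the $\lambda_{ij}$.*

The eigenvalues of the restriction are the invariant zeros of (1). Hence CBF-ability means that all zeros have negative real part, and then $A_{\rm CBF}$ is Hurwitz for every tuning.

### D. CBF-ability and Closed-Loop Stability

Let $P(\tau)$ be the continuous matrix function that equals $P_1$ on $[0,2]$, equals $P_k$ on $[2k-1,2k]$, equals $P_N$ on $[2N-1,\infty)$, and is affine on the remaining intervals. Define

$$W(x,\tau)=e^{-\kappa\min(\tau,2N)}\sqrt{x^TP(\tau)x},\qquad\text{so that}\qquad e^{-2N\kappa}\|x\|\le W\le p\|x\|.\tag{13}$$

**Lemma 3.** *Consider any sequence from Lemma 1, any $R,\rho,E>0$ and $0<\gamma<\gamma_1$, and $\kappa,\epsilon$ as in (12). Let $x(t)$ and $\tau(t)\ge0$ be locally absolutely continuous. Then $\dot W\le-\gamma W+p\|d\|$ at almost every time at which there are $q\in\mathbb R^m$ and $a\ge\|q\|_1/E$ such that:*

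- *(a) $\dot x=Ax+B(v(x,\tau)+q)+d$ and $\dot\tau=-\epsilon\tau+a$;*
- *(b) $\|x\|\le R$ or $\tau\le2$;*
- *(c) $q=0$ if $\|x\|\le\rho$ or $\tau\ge2N$.*

The main result follows by combining $W$ with a second function that decreases for large states.

**Theorem 1.** *Let Assumptions 1–3 hold and let (1) be CBF-able. Fix any tuning, any $E>0$, and any $\gamma>0$ for which $A-BK+\gamma I$ and $A_{\rm CBF}+\gamma I$ are Hurwitz. Then the controller (9)–(12) has the following properties.*

1. *The modified constraints (4) always hold. For $d=0$, the set $\mathcal S$ is forward invariant, so (2) holds for every $x(0)\in\mathcal S$.*
2. *Let $M=2p^2e^{2N\kappa}$. For all $x(0)\in\mathbb R^n$, all $\tau(0)\ge0$, and all $d$,*
$$\|x(t)\|\le M\Big(e^{-\gamma t}\|x(0)\|+\int_0^te^{-\gamma(t-s)}\|d(s)\|\,ds\Big).\tag{14}$$
*For $d=0$, the equilibrium $(x,\tau)=(0,0)$ is globally exponentially stable on $\mathbb R^n\times[0,\infty)$.*
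3. *If $\limsup_{t\to\infty}\|d(t)\|<\gamma\rho/M$, then $u=-Kx$ after a finite time.*
4. *With $\tau(0)=0$, the controller reproduces the min-norm law up to budget $E$. For any compact subset $\Omega$ of the region of attraction of the min-norm law, $E$ can be chosen so that all undisturbed trajectories from $\Omega$ are unchanged for all time.*

A similar construction applies to other filters. Suppose that one stabilizing command $u_s(x)$ is known, with $u_s(x)=-K_sx$ near the origin. Apply Lemma 1 with $K'=K_s$, take $R=1$ in (9), and define

$$\begin{aligned}\hat v&=v(x,\tau)+\mathrm{sat}\big(u_s(x)+K_sx;\ \ell_{N+1}(\tau)\big),\qquad u=\hat v+\pi(x,\hat v),\\ \dot\tau&=-\epsilon\tau+\frac{\|\pi(x,\hat v)\|_1}{E}+\mu\min\{(\tau-1)_+,\ \nu\|x\|_1\}.\end{aligned}\tag{15}$$

**Theorem 2.** *Let $\pi:\mathbb R^n\times\mathbb R^m\to\mathbb R^m$ be any globally Lipschitz map that vanishes near $(0,0)$. Let $\mathcal S$ be any set that is forward invariant for $\dot x=Ax+B(v+\pi(x,v))$ under every continuous $v(t)$. Suppose that $u_s$ is globally Lipschitz and equals $-K_sx$ near the origin, with $A-BK_s$ Hurwitz. Suppose also that every solution from $\mathcal S$ tends to zero under $v=u_s(x)$.*

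*Then, for every $K$ with $A-BK$ Hurwitz and every $E>0$, there are $\epsilon,\mu,\nu>0$ for which (15) has the following properties.*

1. *$\mathcal S$ is forward invariant, and $(0,0)$ is locally exponentially stable.*
2. *Every solution from $\mathcal S\times[0,\infty)$ tends to $(0,0)$ and has $u=-Kx$ after a finite time.*
3. *With $\tau(0)=0$, the law $u=-Kx+\pi(x,-Kx)$ is reproduced up to budget $E$.*

**Remark 1.** Theorem 2 does not use Assumptions 2 and 3. It can be applied to filters with one-sided limits, input limits, or more constraints than inputs, provided that its hypotheses hold. The command $u_s$ must then be supplied.

For the filter (5), the existence of $u_s$ is decided by the zeros. Parts 2 and 3 below express the obstruction familiar from [10]. They are included to show that the assumptions on the plant are sharp.

**Theorem 3.** *Let Assumptions 1–3 hold, and fix any tuning.*

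1. *If no invariant zero has positive real part, then Theorem 2 applies to (5) and (7) with a piecewise-linear $u_s$. The controller (15) is then continuous and piecewise linear.*
2. *If some zero has positive real part, then there is $x(0)\in\mathcal S$ from which every input that respects (2) produces an unbounded state.*
3. *Suppose there are $M',\gamma>0$ such that, from each $x(0)\in\mathcal S$, some input respects (2) and gives $\|x(t)\|\le M'e^{-\gamma t}\|x(0)\|$. Then every zero has real part at most $-\gamma$.*

A controller that equals the baseline near the origin cannot exceed the baseline's decay rate. By part 3, it cannot exceed the rate of the slowest zero uniformly on $\mathcal S$ either. With a sufficiently fast tuning, Theorem 1 attains every rate below these two bounds.

### E. Necessity of the Additional State

Call a static feedback $u(x)$ on $\mathcal S$ *reactive* if it is locally Lipschitz, satisfies (4), and equals $-Kx$ whenever $(H_x-H_\pi K)x$ is interior to $\mathcal Y$. The min-norm law is reactive, as are laws that correct more strongly than necessary. Any locally Lipschitz static law that satisfies (4) and Definition 2 is also reactive, even for $E=0$.

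**Theorem 4.** *Let $m=1$, $r_1=1$, and $n\ge4$, and let (1) be controllable and CBF-able. There is a gain $K$, with $A-BK$ Hurwitz, such that the following holds for every tuning and all limits satisfying Assumption 3. No reactive feedback makes the origin asymptotically stable with all of $\mathcal S$ in its region of attraction.*

Therefore, Theorem 1 would be false for locally Lipschitz controllers without memory.

### F. Robustness Margins and Relative Stability

Margins computed for a fixed active set do not account for switching between constraints. The estimate (14) does. If a perturbation satisfies $\|d\|\le\delta\|x\|$ with $\delta<\gamma/M$, then Gronwall's inequality gives

$$\|x(t)\|\le Me^{-(\gamma-M\delta)t}\|x(0)\|.$$

Since $\|u\|$ is bounded by a constant times $\|x\|$, this covers small time-varying gain errors at the input breakpoint. The constant $M$ is conservative and grows with $E$, so the bound establishes a positive margin without estimating it sharply. Constraint satisfaction is asserted only for $d=0$.

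## IV. Augmentation Design for Proportional-Integral Controllers

In [1, Section IV], a proportional-integral (PI) loop is written in the form (1). The state includes the integrators, the input includes an anti-windup channel, and the limited output stacks the baseline command and the selected plant outputs. Let the external command be constant, and let $(x_e,u_e)$ be the equilibrium of the baseline loop.

**Corollary 1.** *Let the extended system satisfy Assumptions 1 and 2 and be CBF-able, and let $C_{\lim}x_e$ lie strictly inside finite limits. Then (9)–(12), designed for $x-x_e$ and $u-u_e$, keeps $\mathcal S$ forward invariant. From every initial state, the tracking error tends to zero exponentially, and the baseline PI law is restored after a finite time.*

Indeed, $H_xx_e+H_\pi u_e=\alpha_\pi C_{\lim}x_e$ because all derivatives vanish at an equilibrium. The shifted problem therefore has the form (2)–(4) and satisfies Assumption 3. The tracking error is linear in $x-x_e$ and $u-u_e$, so Theorem 1 applies.

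The corollary concerns the limited outputs of the extended system. Feasibility of a simultaneous bound on the total actuator command is a separate question, studied in [19].

## V. Augmentation Design for Output Feedback Controllers

Let $y_m=Cx+Du$ be measured, and consider the observer

$$\dot{\hat x}=A\hat x+Bu+L(y_m-C\hat x-Du),$$

with $A-LC$ Hurwitz. The error $e=x-\hat x$ then decays exponentially for every input.

**Corollary 2.** *Under the hypotheses of Theorem 1, evaluate (9) and (10) at $\hat x$. Then the origin of $(x,\hat x,\tau)$ is globally exponentially stable. Suppose further that the controller is designed for limits $y^{\min}+\Delta<0<y^{\max}-\Delta$, and that $|H_xe(t)|\le\alpha_\pi\Delta$ component-wise for all $t\ge0$. Then (2) holds for all $t\ge0$ whenever $x(0)\in\mathcal S$.*

For the first statement, $\hat x$ satisfies (1) with $d=LCe$. By (14), it decays exponentially, and so does $\tau$, whose input is bounded by a constant times $\|\hat x\|$. For the second, the true modified output differs from the estimated one by $H_xe$. It therefore lies in $\mathcal Y$, and Lemma 2 applies.

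## VI. Analytical Trade Study

Consider four integrators with one limited output,

$$z^{(4)}=u,\qquad y=z^{(3)}+3\ddot z+3\dot z+z,\qquad |y|\le1 .$$

All three zeros are at $-1$, so the system is CBF-able. Choose the baseline characteristic polynomial

$$\big((s+\sigma)^2+\omega^2\big)(s+\omega_1)^2,\qquad \omega=0.05,\qquad \omega_1=(\sqrt2-1)\,\omega .$$

These are the data used in the proof of Theorem 4, since $3\arctan(0.05)<10^\circ$ and $\arg(\omega_1+\mathrm i\omega)=67.5^\circ$. Fix a sufficiently small $\sigma>0$. For every $\alpha=-\lambda_{11}>0$, the min-norm law then has a trajectory in $\mathcal S$ that does not tend to zero, although both of its mode matrices are Hurwitz.

Five limiters suffice for (10). The first replaces the quadratic factor by $(s+\sqrt{\sigma^2+\omega^2})^2$. The other four move the real poles, one at a time, to $-1,-1,-1,-\alpha$. Each increment $g_kf_k^T$ is the coefficient vector of the difference of two consecutive characteristic polynomials. The first step is Step 1 in the proof of Lemma 1, and each later step changes one diagonal entry of a common triangular form. Theorem 1 then gives global exponential stability with the same baseline and tuning.

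## VII. Conclusions

For square systems with a vector relative degree and an equilibrium inside the limits, one lag state and at most $2n$ limiters turn CBF-ability into a guarantee of global exponential stability. The baseline gain, the tuning, and the invariant set of the min-norm design are retained, and its trajectories are unchanged within a chosen budget. An extension covers zeros on the imaginary axis with asymptotic stability. The conditions on the zeros are necessary, and the additional state cannot be dropped in general. Sharper constants and tracking of time-varying commands are not addressed here.

## Appendix A: Proofs of Lemmas

**Proof of Lemma 1.** Replace $A$ by $A+\gamma_1I$. Call two gains *adjacent* if their difference has rank at most one and their closed-loop matrices share a strict quadratic Lyapunov function. It suffices to join $K$ to $K'$ by at most $2n$ adjacent steps. If $K=K'$, take $N=1$ and $g_1=0$.

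The following standard fact is used. Suppose two matrices are block triangular in a common basis, and each pair of corresponding diagonal blocks shares a strict quadratic Lyapunov function. Then the two matrices share one as well. Indeed, a block-scalar change of basis makes the off-diagonal blocks arbitrarily small, and the sum of the block Lyapunov functions then works.

Assume first that $(A,B)$ is controllable. Write $F=A-BK$ and $F'=A-BK'$.

*Step 1: Removing complex eigenvalues.* Let the rows of $\Lambda\in\mathbb R^{2\times n}$ be the real and imaginary parts of a left eigenvector of $F$ for a nonreal eigenvalue. Then $\Lambda F=\bar F\Lambda$ for a Hurwitz $2\times2$ matrix $\bar F$. Controllability gives $g$ with $\Lambda Bg\ne0$. Since $\bar F$ has no real eigenvector, $(\bar F,\Lambda Bg)$ is controllable. After a change of basis in $\mathbb R^2$,

$$\bar F=\begin{bmatrix}0&1\\-a_0&-a_1\end{bmatrix},\qquad \Lambda Bg=e_2,\qquad a_0,a_1>0 .$$

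Set $K^+=K+(2\sqrt{a_0}-a_1)\,g\,e_2^T\Lambda$. The closed loop is unchanged on the invariant subspace $\ker\Lambda$. On the quotient, $a_1$ becomes $2\sqrt{a_0}$, which gives a double negative eigenvalue.

For either damping coefficient $a\in\{a_1,2\sqrt{a_0}\}$, the form $a_0z_1^2+z_2^2+2\eta z_1z_2$ has derivative

$$-2az_2^2+2\eta\,(z_2^2-a_0z_1^2-az_1z_2).$$

For small $\eta>0$, the form is positive definite and both derivatives are negative definite. Thus $K$ and $K^+$ are adjacent. At most $n/2$ such steps from each of $K$ and $K'$ make both spectra real.

*Step 2: Real spectra.* Suppose that $K=K'$ on a proper $F'$-invariant subspace $\mathcal W$, initially $\{0\}$. Then $\mathcal W$ is also $F$-invariant. Choose $w\notin\mathcal W$ and $\lambda<0$ with $F'w-\lambda w\in\mathcal W$.

Since $F$ has real spectrum, there is a complete $F$-invariant flag $\mathcal V_0\subset\dots\subset\mathcal V_n$ that has $\mathcal W$ as a member. Let $j$ be minimal with $w\in\mathcal V_j$, so that $\mathcal W\subset\mathcal V_{j-1}$. Choose $f$ with $f^Tw=1$ and $f^T\mathcal V_{j-1}=0$, and set

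$$K^+=K+(K'-K)wf^T,\qquad F^+=A-BK^+=F+(F'-F)wf^T .$$

Both $Fw$ and $F'w$ lie in $\mathcal V_j$. Hence $F^+-F$ vanishes on $\mathcal V_{j-1}$ and has range in $\mathcal V_j$. It follows that $F^+$ preserves the flag and that only the $j$th diagonal entry can change. That entry becomes $\lambda$, because $F^+w=F'w$.

Thus $K^+$ is adjacent to $K$, and $F^+$ has real spectrum. Moreover, $K^+=K'$ on the larger $F'$-invariant subspace $\mathcal W+\mathbb Rw$. At most $n$ such steps reach $K'$, for a total of at most $2n$.

*Step 3: Uncontrollable modes.* In general, use the Kalman decomposition with controllable dimension $n_c$, and write $K=[K_c\ \ K_u]$. The closed loop is block triangular, its uncontrollable block is Hurwitz, and $K_u$ enters only the off-diagonal block. Steps 1 and 2 change $K_c$ in at most $2n_c$ adjacent steps. Changing $K_u$ column by column takes $n-n_c$ more. ∎

**Proof of Lemma 2.** Put $\xi_{ir_i}=Y_i/\phi_i(0)$. By Assumption 2,

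$$\dot\xi_{i,k-1}=|\lambda_{ik}|\,(\xi_{ik}-\xi_{i,k-1}),\qquad k=1,\dots,r_i.\tag{16}$$

Thus $\xi_{i,k-1}(t)$ is a weighted average of $\xi_{i,k-1}(0)$ and past values of $\xi_{ik}$. By (4), $\xi_{ir_i}$ lies in $[y_i^{\min},y_i^{\max}]$. Part 1 follows by downward induction on $k$.

For $Y=0$, (16) is an autonomous triangular system with diagonal entries $\lambda_{ij}$. The common kernel of its coordinates is $\mathcal Z$. This proves the invariance of $\mathcal Z$ and the statement on the quotient. On $\mathcal Z$, one has $(H_xx)_i=C_iA^{r_i}x$, which does not depend on the tuning. ∎

**Proof of Lemma 3.** Suppose $\|x\|\le R$. Limiter $k$ returns zero for $\tau\le2k-1$ and returns $f_k^Tx$ for $\tau\ge2k$. Consequently, $v=-\tilde Kx$, where:

- $\tilde K$ lies on the segment from $K_{k-1}$ to $K_k$ for $\tau\in[2k-1,2k]$;
- $\tilde K=K_k$ for $\tau\in[2k,2k+1]$, with $0\le k<N$;
- $\tilde K=K_N$ for $\tau\ge2N$.

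For $\tau\le2$, this description holds for all $x$, because only the first limiter can be nonzero. In every case, convex combinations of (8) give

$$(A-B\tilde K)^TP(\tau)+P(\tau)(A-B\tilde K)\preceq-2\gamma_1P(\tau).$$

At times with $x=0$, the function $W$ is at its minimum, so $\dot W=0$ wherever the derivative exists. Otherwise, let $V=\sqrt{x^TP(\tau)x}\ge\|x\|$ and $\theta=\min(\tau,2N)$. Since $P(\tau)=P(\theta)$ and $P$ is $p^2$-Lipschitz,

$$\dot V\le-\gamma_1V+p\|B\|\,\|q\|+\tfrac12p^2|\dot\theta|\,V+p\|d\| .$$

Almost everywhere on $\{\tau\ge2N\}$, one has $\dot\theta=0$ and $q=0$, and the claim follows.

On $\{\tau<2N\}$, one has $|\dot\theta|\le a+\epsilon\tau$. By (c), $q\ne0$ implies $V\ge\rho$, so $\|q\|\le EaV/\rho$. Therefore,

$$\dot W\le\Big[-\gamma_1+\Big(\frac{p\|B\|E}{\rho}+\frac{p^2}2-\kappa\Big)a+\Big(\frac{p^2}2+\kappa\Big)\epsilon\tau\Big]W+p\|d\| .$$

By (12), the coefficient of $a$ is zero, and the last term in the bracket is at most $4N\kappa\epsilon\le\gamma_1-\gamma$. ∎

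## Appendix B: Proofs of Theorems

**Proof of Theorem 1.** Part 1 follows from (5) and Lemma 2.

For part 2, let $V_N=\sqrt{x^TP_Nx}$. Since $A-BK_N=A_{\rm CBF}$ and $Y\in\mathcal Y$, Eqs. (6) and (8) give

$$\dot V_N\le-\gamma V_N+p\beta+p\|d\|$$

almost everywhere, whatever the value of $\tau$. By the choice of $R$, the function $W_o=2pV_N-pR$ satisfies

$$\dot W_o\le-\gamma W_o+2p^2\|d\| .$$

Set $U=\max(W,W_o)$. Almost everywhere on the set of times with $W\le W_o$, one has $\dot U=\dot W_o$.

At times with $W>W_o$, the bound $W\le pV_N$ gives $\|x\|\le V_N<R$, which is condition (b) of Lemma 3. Condition (a) holds with $q=\pi(x,v)$ and $a=\|q\|_1/E$. For condition (c), there are two cases:

- If $\|x\|\le\rho$, then (9) and (11) give $\|H_xx+H_\pi v\|\le b_0$, so $q=0$.
- If $\tau\ge2N$, then $v=-K_Nx$ and $H_xx+H_\pi v=0$, so again $q=0$.

Hence $\dot U\le-\gamma U+2p^2\|d\|$ almost everywhere. Together with $e^{-2N\kappa}\|x\|\le U\le2p^2\|x\|$, this proves (14).

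Next, $\|\pi(x,v)\|_1\le c\|x\|$ for a constant $c$ independent of $\tau$. For $d=0$, the state $\tau$ is therefore a stable lag with input at most $cMe^{-\gamma t}\|x(0)\|/E$. This gives global exponential stability of $(x,\tau)$.

Under the hypothesis of part 3, (14) gives $\|x\|\le\rho$ after a finite time. From then on, $\pi=0$ and $\dot\tau=-\epsilon\tau$. Eventually $\tau\le1$, and so $u=-Kx$.

For part 4, define

$$\tau^\circ(t)=\frac1E\int_0^te^{-\epsilon(t-s)}\|\pi(x^\circ,-Kx^\circ)\|_1\,ds .$$

Within the budget, $\tau^\circ\le1$, so $v(x^\circ,\tau^\circ)=-Kx^\circ$. Thus $(x^\circ,\tau^\circ)$ solves the closed loop under (10), and uniqueness gives the first claim.

Finally, min-norm trajectories from the compact set $\Omega$ are uniformly bounded and converge uniformly. After a common finite time, they remain in the ball $\|x\|\le\rho$, where $\pi=0$. Hence $\sup_\Omega\int_0^\infty\|\pi\|_1dt$ is finite, and any larger $E$ suffices. ∎

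**Proof of Theorem 2.** Fix $0<\gamma<\gamma_1$ with $\gamma_1$ admissible in Lemma 1 for $K$ and $K_s$. The norm of $\hat v$ is bounded by a constant times $\|x\|$, uniformly in $\tau$. Hence there are constants $L_f>0$, $L_s\ge1$, and $\rho\in(0,1]$, independent of $\epsilon,\mu,\nu$, such that

$$\|\dot x\|\le L_f\|x\|,\qquad \|u_s(x)+K_sx\|\le L_s\|x\|,$$

and such that $\pi(x,\hat v)=0$ and $u_s(x)=-K_sx$ for $\|x\|\le\rho$. Choose $\kappa$ and $\epsilon\le1$ by (12), and set

$$\rho_1=\frac{\rho}{2pe^{2N\kappa}},\qquad \mu=2L_f+4,\qquad \nu=\max\Big\{\frac{4N+2}{\rho_1},\ 2L_s\Big\}.$$

The closed loop is globally Lipschitz, and $\mathcal S$ is invariant by hypothesis. Near $(0,0)$, the dynamics are $\dot x=(A-BK)x$ and $\dot\tau=-\epsilon\tau$. This proves part 1. For $\tau\le1$, the law (15) coincides with (10), so part 3 follows as in Theorem 1.

For part 2, suppose first that $\|x(t_0)\|\le\rho_1$ for some $t_0$. While $\|x\|\le\rho$, Lemma 3 applies with $q=0$ and gives

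$$\|x(t)\|\le\tfrac12\rho\,e^{-\gamma(t-t_0)} .$$

The state therefore stays in that ball and tends to zero. The input of the lag $\tau$ is at most $\mu\nu\|x\|_1$, so $\tau\to0$ as well. Eventually $u=-Kx$.

It remains to exclude a solution in $\mathcal S$ with $\|x(t)\|>\rho_1$ for all $t$. If $\tau<2$ for all $t$, then $\hat v=v$, and Lemma 3 applies with $q=\pi(x,v)$. This gives $x\to0$, a contradiction. Hence $\tau\ge2$ at some time.

Whenever $2\le\tau\le\nu\|x\|$, the minimum in (15) is at least $\tau/2$, so

$$\dot\tau\ge(\mu/2-1)\tau=(L_f+1)\tau .$$

Since $\nu\|x\|>4N+2$, it follows that $\tau$ never falls below $2$ again. Moreover, $\ln(\tau/\|x\|)$ increases at rate at least one whenever $\tau\le\nu\|x\|$. Thus $\tau\ge\nu\|x\|$ from some time on. Then, for all $k\le N+1$,

$$\ell_k(\tau)\ge\tau-2N-1\ge\tfrac12\nu\|x\|\ge L_s\|x\| .$$

Every limiter now returns its argument, so $\hat v=u_s(x)$ from that time on. By hypothesis $x\to0$, which is again a contradiction. ∎

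**Proof of Theorem 3.** Part 1 uses the theorem of Sussmann, Sontag, and Yang [20] in the following form. Let $(F,G)$ be stabilizable, let $F$ have no eigenvalue with positive real part, and let $b_0>0$. Then there is a feedback $Y_s$ with $\|Y_s(x)\|\le b_0$ that makes the origin of $\dot x=Fx+GY_s(x)$ globally asymptotically stable. It is formed from finitely many linear maps and unit saturations by composition and linear combination.

By Assumption 1 and Lemma 2, this applies to $(A_{\rm CBF},BH_\pi^{-1})$. Set

$$u_s(x)=H_\pi^{-1}\big(Y_s(x)-H_xx\big).$$

Since $Y_s(x)\in\mathcal Y$, one has $\pi(x,u_s(x))=0$, and the filtered loop is globally asymptotically stable. The map $u_s$ is piecewise linear and globally Lipschitz. Near the origin it is linear, say $-K_sx$, and asymptotic stability forces $A-BK_s$ to be Hurwitz. The remaining hypotheses of Theorem 2 follow from (5) and Lemma 2.

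For parts 2 and 3, let $\lambda$ be a zero. Only initial states in $\mathcal Z$ are used, and $\mathcal Z\subset\mathcal S$ for every tuning. It may therefore be assumed that $\lambda_{ij}\ne\lambda$ for all $i,j$.

Let $\eta^*$ be a left eigenvector of $A_{\rm CBF}$ for $\lambda$. By Lemma 2, it does not vanish on $\mathcal Z$, so there is $z\in\mathcal Z$ with $\eta^*z\ne0$. Write $(\beta_1,\dots,\beta_m)=\eta^*BH_\pi^{-1}$, and define

$$\psi_i(s)=\frac{\phi_i(s)-\phi_i(\lambda)}{s-\lambda},\qquad h(x)=\eta^*x-\sum_i\beta_iC_i\psi_i(A)x .$$

Since $\deg\psi_i=r_i-1$, one has $h(z)=\eta^*z$ and $C_i\psi_i(A)x=\psi_i(\tfrac d{dt})y_i$. By (6), for every input,

$$\dot h-\lambda h=\sum_i\beta_iY_i-\sum_i\beta_i\big(Y_i-\phi_i(\lambda)y_i\big)=\sum_i\beta_i\phi_i(\lambda)\,y_i .$$

Under (2), the right-hand side is bounded by a constant $c$. For $x(0)=\vartheta z$ with $\vartheta>0$,

$$|h(x(t))|\ge e^{t\,\mathrm{Re}\lambda}\Big(\vartheta|\eta^*z|-c\int_0^te^{-s\,\mathrm{Re}\lambda}ds\Big).\tag{17}$$

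If $\mathrm{Re}\lambda>0$ and $\vartheta$ is large, this diverges, which proves part 2.

Under the hypothesis of part 3, divide (17) by $\vartheta$ and let $\vartheta\to\infty$ with $t$ fixed. This bounds $e^{t\,\mathrm{Re}\lambda}$ by a constant times $e^{-\gamma t}$ for all $t\ge0$. Hence $\mathrm{Re}\lambda\le-\gamma$. ∎

**Proof of Theorem 4.** The baseline is given a lightly damped mode. Its phase is chosen so that, near the amplitude at which the constraint first becomes active, every admissible correction increases the amplitude.

*Step 1: Choice of the baseline.* Change the sign of $y$ if necessary so that $y^{\max}\le-y^{\min}$, and scale the input so that $C_{\lim}B=1$. The polynomial $Z(s)=C_{\lim}\,\mathrm{adj}(sI-A)B$ is monic and invariant under state feedback. Its roots are the zeros, so $Z(0)>0$.

Fix $\omega>0$ with $|\arg Z(\mathrm i\omega)|<10^\circ$. Since $n\ge4$, there is $\omega_1>0$ with $\arg(\omega_1+\mathrm i\omega)=135^\circ/(n-2)$. Let $K$ place the poles at $\lambda=-\sigma+\mathrm i\omega$, at $\bar\lambda$, and at $-\omega_1$ with multiplicity $n-2$. Every smallness condition on $\sigma>0$ below is independent of the tuning, the limits, and the feedback.

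Put $q=u+Kx$. By controllability and partial fractions, there are coordinates $(z,\zeta)\in\mathbb C\times\mathbb R^{n-2}$ with

$$\dot z=\lambda z+bq,\qquad \dot\zeta=G\zeta+gq,\qquad y=\mathrm{Re}\,z+c^T\zeta,\qquad b=\frac{Z(\lambda)}{\mathrm i\omega(\lambda+\omega_1)^{n-2}} .$$

Here $(G,g)$ is a fixed controllable pair with characteristic polynomial $(s+\omega_1)^{n-2}$. The quantities $b$ and $c$ are continuous in $\sigma$ up to $\sigma=0$. For small $\sigma$, one has $\arg b\in(120^\circ,150^\circ)$.

*Step 2: Normalization.* Let $\alpha=-\lambda_{11}>0$, and write $\lambda+\alpha=\varrho e^{\mathrm i\theta}$. Then $\varrho\ge\max(\omega,\alpha-\sigma)$, and $\theta\in(0^\circ,100^\circ)$ for small $\sigma$.

Multiply $z,\zeta,q$ by $\varrho/(\alpha y^{\max})$, and multiply $z$ also by $e^{\mathrm i\theta}$. The dynamics keep their form, with $b$ replaced by $b'=be^{\mathrm i\theta}$. Since $\arg b'\in(120^\circ,250^\circ)$, one has $\mathrm{Re}\,b'\le-|b|/3$. The modified output $Y=\dot y+\alpha y$ satisfies

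$$\frac{Y}{\alpha y^{\max}}=w+\frac q\varrho,\qquad w=\mathrm{Re}\,z+\frac{c^T(G+\alpha I)}{\varrho}\,\zeta .$$

The row multiplying $\zeta$ is bounded uniformly in $\alpha$ and small $\sigma$. A scaled quadratic Lyapunov function for $G$ therefore gives a fixed norm $|\zeta|$ and constants $c_2,c_3>0$ with

$$|w-\mathrm{Re}\,z|\le|\zeta|,\qquad \tfrac d{dt}|\zeta|\le-c_3|\zeta|+c_2|q| .$$

Every reactive feedback keeps $\mathcal S$ invariant and satisfies

$$q\ne0\ \Rightarrow\ |w|\ge1\ \text{ and }\ qw<0,\qquad\qquad |q|\ge\omega\,(w-1)_+ .\tag{18}$$

In particular, $q=0$ on $\{|z|+|\zeta|<1\}$. Both $|z|$ and $|\zeta|$ are nonincreasing there, so trajectories cannot leave this set.

*Step 3: Corrections increase the amplitude.* Let $\eta=1/144$ and

$$\mathcal R=\{(z,\zeta):\ \big||z|-1\big|\le\eta,\ |\zeta|\le\eta\}.$$

If $q\ne0$ in $\mathcal R$, then $\mathrm{sgn}(w)\,\mathrm{Re}\,z\ge1-\eta$. Hence $\big|z/|z|-\mathrm{sgn}(w)\big|\le2\sqrt\eta=1/6$. By (18), throughout $\mathcal R$,

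$$\tfrac d{dt}|z|=-\sigma|z|+q\,\mathrm{Re}\big(b'\bar z/|z|\big)\ge-2\sigma+\tfrac16|b||q| .$$

Fix $c_1>0$ with $c_1\le\min(c_2,|b|/12)$ for all small $\sigma$. Put $k=c_1/c_2\le1$, $\delta=k\eta/5$, and

$$J=|z|-k|\zeta|,\qquad I=k|\zeta|-J .$$

Almost everywhere while the trajectory is in $\mathcal R$,

$$\dot J\ge-2\sigma+c_1|q|+kc_3|\zeta|,\qquad \dot I\le2\sigma-2kc_3|\zeta| .\tag{19}$$

*Step 4: A critical trajectory.* Suppose that the origin is asymptotically stable and attracts all of $\mathcal S$. The initial states $z(0)=a\,\mathrm ie^{\mathrm i\theta}$, $\zeta(0)=0$, with $a>0$, have $y(0)=0$ and so lie in $\mathcal S$.

Let $\mathcal M(a)=\max_{t\ge0}J(t)$. This function is continuous, by continuous dependence on initial conditions and uniform convergence from compact sets. Also, $\mathcal M(a)=a$ for $a<1$, and $\mathcal M(1+\delta)\ge1+\delta$. Fix $a\in[1,1+\delta]$ with $\mathcal M(a)=1+\delta$.

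Let $t_0$ be a time at which this maximum is attained. Let $t_1$ be the first time with $J=1-\delta$, which is finite because $x\to0$. Then $|J-1|\le\delta$ on $[0,t_1]$.

The trajectory stays in $\mathcal R$ on $[0,t_1]$. Indeed, $I(0)\le-1$. Whenever $I\ge-1+2\delta$, one has $k|\zeta|=I+J\ge\delta$, and (19) gives $\dot I<0$ for $\sigma<c_3\delta$. Thus $I\le-1+2\delta$ up to any first exit time in $[0,t_1]$. This gives

$$|\zeta|\le3\delta/k<\eta,\qquad 1-\delta\le|z|\le1+4\delta .$$

These bounds are strictly inside $\mathcal R$, so there is no exit.

At $t_1$, one has $kc_3|\zeta|\le2\sigma$, since otherwise (19) would make $J$ increase just before $t_1$. Hence, for small $\sigma$,

$$|z(t_1)|+|\zeta(t_1)|\le1-\delta+\frac{4\sigma}{kc_3}<1 .$$

By Step 2, $J<1$ after $t_1$, so $t_0<t_1$. Let $T$ be the period of $\cos\omega t$. Since $\dot J\ge-2\sigma$ on $[t_0,t_1]$, one has $t_1-t_0\ge\delta/\sigma\ge T$ for small $\sigma$.

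*Step 5: Contradiction.* Define

$$Q=\int_{t_0}^{t_0+T}(|q|+|\zeta|)\,dt,\qquad z^0(t)=e^{\lambda(t-t_0)}z(t_0).$$

On $[t_0,t_0+T]$, variation of constants gives $|z-z^0|\le|b|Q$. By (18),

$$(\mathrm{Re}\,z^0-1)_+\le|b|Q+|\zeta|+|q|/\omega .$$

Since $|z(t_0)|\ge1+\delta$, the free solution $z^0$ makes one full turn with modulus at least $1+\delta/2$ when $\sigma$ is small. Integration gives

$$0<\int_0^T\big((1+\tfrac\delta2)\cos\omega t-1\big)_+dt\le\big(|b|T+1+1/\omega\big)\,Q .$$

Thus $Q\ge Q_0$ for a constant $Q_0>0$ that is independent of small $\sigma$, the tuning, the limits, and the feedback. By (19),

$$J(t_0+T)-J(t_0)\ge-2\sigma T+\min(c_1,kc_3)\,Q_0>0$$

for small $\sigma$. This contradicts the maximality of $J(t_0)$. ∎
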